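# Analysis of Iterated Bipartitioning for Minimum Sum-of-Squares Clustering: The Worst-Case Exponent is 2/5 for Data of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** A set of $N$ points of $\mathbf R^d$ can be divided into $M$ clusters by splitting one cluster at a time with a hyperplane. We compare the best partition obtainable in this way with the best of all $M$-partitions, for the sum-of-squares criterion. For every $\eta>0$ the ratio of their errors is at most $C_\eta M^{2/5}N^{\eta}$, in every dimension. Conversely, for all large $M$ there are data sets with $N\le M^4$, in a dimension depending only on $\eta$, for which the ratio is at least $M^{2/5-\eta}$. Hence the worst ratio over data sets with at most $M^a$ points is $M^{2/5+o(1)}$, for each fixed $a\ge4$. The lower bound applies to every hierarchical divisive method that splits by hyperplanes. For hyperplanes parallel to the axes, the exponent is known to be 1.

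**Keywords:** Clustering; k-means; Minimum sum-of-squares; Divisive methods; Oblique decision trees; Price of explainability.

## 1. Introduction

Let $X$ be a list of $N$ points of $\mathbf R^d$, with repetitions allowed. The *error* of a partition of $X$ is the sum of the squared distances from the points to the centroids of their clusters. Minimum sum-of-squares clustering asks for the least error $\mathrm{OPT}_M(X)$ of a partition into at most $M$ clusters.

It is natural to try to reach this optimum one cluster at a time. Hansen, Ngai, Cheung and Mladenović (2005) showed that the global k-means heuristic of Likas, Vlassis and Verbeek (2003) cannot always do so. In their Section 2 they describe another incremental scheme, as an exact polynomial method for fixed $M$ and $d$: enumerate the polynomially many bipartitions of $X$, and repeat the operation $M-1$ times on the resulting clusters.

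The bipartitions that are polynomial in number are those made by hyperplanes. Call *hyperplane tree* a binary tree in which each internal node tests membership in a halfspace. Its leaves partition $X$. Let $\mathrm{TREE}_M(X)$ be the least error of a hyperplane tree with at most $M$ leaves. This is the value that the enumeration computes. It is also a lower bound on the error of any divisive method that splits by hyperplanes, however much it looks ahead.

The two values need not coincide. The purpose of this paper is to determine how far apart they can be.

**Theorem 1** *For every $\eta>0$ there is a dimension $d$ such that, for all sufficiently large $M$, some list $X$ of at most $M^4$ points of $\mathbf R^d$ satisfies*
$$\mathrm{TREE}_M(X)\ \ge\ M^{2/5-\eta}\,\mathrm{OPT}_M(X)\ >\ 0 .$$

**Theorem 2** *For every $\eta>0$ there is a constant $C_\eta$ such that, for all $d$ and $M$, every list $X$ of $N$ points of $\mathbf R^d$ satisfies*
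$$\mathrm{TREE}_M(X)\ \le\ C_\eta\,M^{2/5}N^{\eta}\,\mathrm{OPT}_M(X).$$

**Corollary** *For each fixed $a\ge4$, the supremum of $\mathrm{TREE}_M/\mathrm{OPT}_M$ over lists of at most $M^a$ points with $\mathrm{OPT}_M>0$, in all dimensions, is $M^{2/5+o(1)}$.*

Section 2 reviews earlier work. Section 3 gives the hard examples and proves Theorem 1. Section 4 proves Theorem 2, using a geometric lemma whose proof is in the Appendix. Section 5 concludes.

## 2. Earlier Work on Clustering by Hyperplane Cuts

Minimum sum-of-squares clustering is indeed polynomial for fixed $M$ and $d$, as one can enumerate Voronoi partitions (Inaba, Katoh and Imai 1994). Hyperplane trees are produced by the exact divisive method of Hansen, Jaumard and Mladenović (1998), by bisecting k-means, and by tree-structured vector quantizers such as those of Dasgupta and Freund (2009).

For trees whose hyperplanes are parallel to the axes, Dasgupta, Frost, Moshkovitz and Rashtchian (2020) began the study of the worst ratio, now called the *price of explainability*. It is $\Omega(M)$ (Gamlath, Jia, Polak and Svensson 2021; Esfandiari, Mirrokni and Narayanan 2022) and $O(M\log\log M)$ (Gupta, Pittu, Svensson and Yuan 2023). In dimension $d\ge 2$ it is $M^{1-2/d}$ up to logarithmic factors (Charikar and Hu 2022). With a constant proportion of extra leaves it becomes polylogarithmic (Makarychev and Shan 2022).

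The upper bounds carry over to arbitrary hyperplanes, but the lower bounds do not. For $M$ leaves and unrestricted dimension, $O(M\log\log M)$ is the best published upper bound that we know.

Several ingredients of our proofs come from elsewhere.

(i) Surrounding each center by nearby data points is the standard device in the lower bounds just cited.

(ii) Using a packing argument to forbid cuts that leave a point far from every center on its side is an idea of Charikar and Hu (2022).

(iii) Our comparison of overlapping caps is modeled on Macbeath regions (Bárány and Larman 1988) and on the engulfing property of sections of convex functions (Gutiérrez 2001). Treating caps in order of volume recalls Arya, da Fonseca and Mount (2017).

(iv) We use random projection (Johnson and Lindenstrauss 1984), power diagrams with prescribed volumes (Aurenhammer, Hoffmann and Aronov 1998), and the Lovász local lemma.

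## 3. Some Hard Examples

**Example 1** *Let $d=2$ and $M=3$. For $\alpha=0^\circ,120^\circ,240^\circ$, put $w$ copies of the unit vector of angle $\alpha$, and one point of norm 4 at each of the angles $\alpha\pm50^\circ$.*

For large $w$ the optimal centroids are close to the three unit vectors, so the optimal partition groups the points by $\alpha$. Since $4\cos70^\circ>1$, each unit vector lies in the convex hull of the other two clusters. No line separates one cluster from the rest, and so $\mathrm{TREE}_3>\mathrm{OPT}_3$.

The next example combines two obstacles. A tree that cuts thick slices from a disc must pass through dense clouds of centers. A tree that cuts thin slices must send some points to distant centers.

Assume $\eta\le1/4$ and fix an even $d>22/\eta$. In this section $c,C$ denote positive constants depending only on $d$, and $M$ is large. Put
$$b=(M/\ln^3M)^{1/5},\quad L=\ln b,\quad K=b^{\eta/2},\quad h=b^{-2},\quad m=\lceil b^2\rceil,\quad \delta=\frac1{K^3b}.$$

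**Example 2** *Write $\mathbf R^d$ as a sum of $d/2$ coordinate planes, and take the unit disc in each. All random choices below are uniform and independent.*

*(a) For each radius $\rho=2^jh\le L$ with $j\ge0$, choose $n_\rho=\lceil L^2\rho^{-3/2}\rceil$ random "poles" in each disc. In the $d$-dimensional ball of radius $\rho$ about each pole, choose a "cloud" of $m$ random centers. The clouds of radius $\rho$ form a class. One more cloud, of radius 1 about the origin, forms a class by itself. A center $s$ in a cloud of radius $\rho$ has the $2d$ "satellites" $s\pm\varepsilon e_k$, where $\varepsilon=L^3\rho/m$.*

*(b) Choose $\lceil Kb^3\rceil$ random "solitary" centers in each disc. They form the last class. A solitary center $s$ has the single satellite $(1+\varepsilon)s$, where $\varepsilon=Lh$.*

*(c) There are at most $CL^2b^5\le M$ centers so far. Add centers of norm at least $b$, at mutual distances at least 1, until there are $M$.*

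*The list $X$ contains $\lceil b^{13}\rceil$ copies of each center. If a class has $n$ satellites in all, then $X$ contains $\lceil 1/(n\varepsilon^2)\rceil$ copies of each of them.*

We have $N\le M^4$, and $n\varepsilon^2\le1$ for each class. Assigning each satellite to its center gives $0<\mathrm{OPT}_M\le CL$.

**Lemma 1** *With positive probability the following all hold.*

*(i) A center in a cloud of radius $\rho$ is at distance at least $\rho/K$ from every other center. Any two centers are at distance at least $b^{-5}$.*

*(ii) Consider any one of the random samples: a cloud, the poles of one radius in one disc, or the solitary centers of one disc. Consider any triangle, rectangle, or intersection of a ball with a slab. If the expected number of sample points in this set is $E$, then the actual number lies between $E/2-CL$ and $2E+CL$.*

*(iii) In a coordinate plane, no rectangle with sides $L/b$ and $L^2h$ contains $\lceil L\rceil$ disjoint pairs of solitary centers with each pair at distance at most $\delta$.*

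*Proof.* Property (i) fails with probability at most $M^2K^{-d}+CK^2b^{-4}=o(1)$.

For a family of sets of Vapnik–Chervonenkis dimension $v$ and a sample of size $n\ge2$, with probability at least $1-p$ every count lies between $E/2-R$ and $2E+R$, where $R=O(v\ln n+\ln(1/p))$ (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). Taking $p=b^{-10}$ for each sample gives (ii).

Every rectangle in (iii) that meets a disc lies in one of $b^{O(1)}$ fixed rectangles with doubled sides. Such a rectangle contains the forbidden pairs with probability at most $(CK^2L^5\delta b)^{L}=(CL^5/K)^{L}$. A union bound gives (iii). □

**Proof of Theorem 1.** Fix an outcome as in Lemma 1, and a tree with at most $M$ leaves. We show that its error is at least $cb^2/(K^6L^7)$, which proves the theorem. After a small shift, no hyperplane of the tree contains a data point or the origin.

If some center is farther than $b^{-5}/4$ from the centroid of its leaf, then the error is at least $b^3/16$. We may therefore assume that each leaf contains exactly one center, and has its centroid within $b^{-5}/4$ of that center.

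Say that a cloud of radius $\rho$ is *crossed* if its ball contains a ball of radius $c\rho$ that lies in the region of some node and is centered on the hyperplane of that node. By Lemma 1(ii), the smaller ball contains a center of the cloud within $\varepsilon/(2\sqrt d)$ of the hyperplane. One of its satellites is on the other side, hence in another leaf. Each copy of this satellite contributes at least $(\rho/2K)^2$. Thus, if a proportion $c/L$ of the clouds of one class are crossed, the error is at least
$$\frac{c}{Lm}\cdot\frac{\rho^2}{K^2\varepsilon^2}\ \ge\ \frac{cb^2}{K^2L^7}.\tag{1}$$

*The path of the origin.* Let $r=1/(8\sqrt d)$. The ball of radius $r$ about the origin contains several centers, so some hyperplane on the path of the origin meets it. Write the hyperplanes preceding the first such one as $\langle u_j,x\rangle=1$, for $j=1,\dots,J$. Then $|u_j|\le1/r$.

If $|u_j|\le1/(2r)$ for all $j$, then the next hyperplane crosses the central cloud and (1) applies. Otherwise some $u_j$ has a component of norm at least 4 in one of the coordinate planes. We work in the disc $Q_0$ of that plane.

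For $j=1,\dots,J$ let $H_j=\max_{Q_{j-1}}\langle u_j,\cdot\rangle-1$. If $H_j\le h$, put $Q_j=Q_{j-1}$. If $H_j>h$, *select* $j$ and put $Q_j=Q_{j-1}\cap\{\langle u_j,\cdot\rangle\le1\}$. Then
$$\langle u_i,\cdot\rangle\le1+h\ \text{ on }Q_j\qquad(i\le j).\tag{2}$$
Hence the caps removed at the selected indices have total area at least $c$.

Let $w_j$ be the length of the chord that bounds cap $j$. The cap contains the triangle spanned by this chord and a point where $H_j$ is attained, which has area at least $cw_jH_j$. The cap lies in the cone from the origin over the chord, so its area is at most $Cw_jH_j$. Since $Q_{j-1}$ contains the disc of radius $r$, we also have $w_j\ge cH_j$.

Removing the cap shortens the perimeter by at least $\sqrt{w_j^2+4r^2H_j^2}-w_j\ge cH_j^2/w_j$. So $\sum H_j^2/w_j\le C$, and the caps with $w_j^2<c'H_j$ have total area at most $Cc'$. For a small constant $c'$, the remaining caps still have total area at least $c$. Call them *flat*.

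*Case 1: the flat caps with $H_j\ge4h$ have total area at least $c$.* For some radius $\rho$, those with $2H_j\le\rho<4H_j$ have total area at least $c/L$. In such a cap, the part of the triangle where $\langle u_j,\cdot\rangle\ge1+H_j/2$ has area at least $cw_jH_j\ge c\rho^{3/2}$. By Lemma 1(ii), these parts together contain at least $cn_\rho/L$ poles of radius $\rho$.

Let $q$ be such a pole, in cap $j$. The point $z=q/\langle u_j,q\rangle$ lies on hyperplane $j$, within $H_j$ of $q$. By (2), $\langle u_i,z\rangle\le(1+h)/(1+H_j/2)\le1-cH_j$ for $i<j$. So a ball of radius $c\rho$ about $z$ lies in the region of node $j$. The cloud of $q$ is crossed, and (1) applies.

*Case 2: the flat caps with $H_j<4h$ have total area at least $c$.* These caps have $w_j\ge c/b$. In the triangle of each, keep the points whose barycentric coordinates are all at least $1/6$. These middle triangles contain at least $cb^3$ disjoint rectangles with sides $c/b$ and $ch$, the long side being parallel to the chord. Each such rectangle $R$ contains at least $cK$ satellites of solitary centers.

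Let $x=(1+\varepsilon)s$ be one of them, in cap $j$. Let $i\le j$ be the first index with $\langle u_i,x\rangle>1$. Either $i=j$ or $i$ is not selected. In both cases
$$\langle u_i,\cdot\rangle\le1+4h\ \text{ on }Q_{i-1}.\tag{3}$$
In particular $\langle u_i,s\rangle<1$, so the center $y$ in the leaf of $x$ is not $s$. By (3) and the barycentric coordinates of $x$, we have $|\langle u_i,\cdot\rangle-1|\le20h$ along the chord of cap $j$.

Suppose that $|y-s|\le\delta$. By Lemma 1(i), either $y$ lies in a cloud of radius $\rho\le K\delta$, whose pole we call $q$, or $y$ is solitary, and we put $q=y$ and $\rho=0$. The point $q$ is within $2K\delta$ of $x$, and so lies in $Q_0$.

Since $y$ leaves the path at node $i$, we have $\langle u_i,q\rangle\ge1-\rho/r$ and $q/(1+\rho/r)\in Q_{i-1}$. With (3) this gives $|\langle u_i,q\rangle-1|\le C(\rho+h)$. The ray from the origin through $q$ meets the chord, because $K\delta=o(w_j)$. Therefore $q$ is within $C(\rho+h)$ of the chord.

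For a given $R$, Lemma 1(ii) leaves at most $C(n_\rho\rho/b+L)\le CL^2$ possible poles of each radius. If $y$ is solitary, then $s$ and $y$ lie in one rectangle as in Lemma 1(iii), determined by $R$. A maximal family of disjoint close pairs in that rectangle has at most $2L$ members, and it includes $s$ or $y$. So in both cases $x$ is within $2K\delta$ of one of $CL^3$ points determined by $R$. By Lemma 1(ii), at most $CL^4=o(K)$ satellites in $R$ are of this kind.

Thus a constant proportion of all solitary centers have $|y-s|>\delta$. The error is at least $c\delta^2/\varepsilon^2=cb^2/(K^6L^2)$. □

## 4. A Matching Upper Bound

We remove the centers in small caps, one halfspace at a time, and then subdivide each cap by grids. If each leaf of a tree contains exactly one center, write $\pi(x)$ for the center in the leaf of $x$.

**Proposition 1** *Let $d\ge4$ and $\eta>0$, and let $N$ be sufficiently large. Let $S\subset\mathbf R^d$ consist of $M\le N$ centers, with all distances between $N^{-4}$ and $1/2$. There is a random hyperplane tree with one center in each leaf such that, for all $s\in S$ and $x\in\mathbf R^d$,*
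$$\mathbf E\,|x-\pi(x)|^2\le M^{2/5}N^\eta\,|x-s|^2 .$$

**Proof of Theorem 2.** Below, $N$ is used only as an upper bound, so we may assume that it is large. The case $\mathrm{OPT}_M=0$ is trivial, so scale to $\mathrm{OPT}_M=1$. Let $S$ be a maximal $N^{-1/2}$-separated subset of the optimal centroids, and let $s(x)$ be the center nearest to $x$. Then $\sum_x|x-s(x)|^2\le4$.

If $S$ has diameter above $5N$, its projection on a diameter has a gap longer than 5. A cut through the middle of the gap separates no $x$ from $s(x)$. Repeating this, and treating the parts separately, we may assume that the diameter is at most $5N$.

Let $\Pi$ be a Gaussian linear map into $\mathbf R^q$, $q\ge 4$, with $\mathbf E|\Pi v|^2=|v|^2$. It satisfies $\Pr(|\Pi v|\le\gamma|v|)\le(\sqrt e\,\gamma)^q$. Take $\gamma=N^{-2/q}/4$. With positive probability, $\Pi$ multiplies every distance in $S$ by a factor between $\gamma$ and $2N$, and multiplies $\sum_x|x-s(x)|^2$ by at most 4. Apply Proposition 1 to a rescaled copy of $\Pi S$, and pull the tree back by $\Pi$. If $s'$ is the center in the leaf of $x$, then
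$$|x-s'|\le|x-s(x)|+\gamma^{-1}\big(|\Pi x-\Pi s(x)|+|\Pi x-\Pi s'|\big).$$
So the expected error is $O(M^{2/5}N^{\eta+4/q})\sum_x|x-s(x)|^2$. Take $q$ large and rename $\eta$. □

The rest of the paper proves Proposition 1. Fix a large integer $r$ and put
$$K=N^{1/r},\qquad h_i=K^{-i},\qquad I=7r+10.$$
The symbol $\Lambda$ denotes a power of $\ln N$ whose exponent depends only on $d$ and $r$. It may change from one occurrence to the next, and it is at most $K^{1/100}$ for large $N$. In $K^{O(1)}$ the exponent depends only on $d$. It suffices to obtain the ratio $K^{O(1)}M^{2/5}$.

We use two probabilistic facts.

*Local lemma.* Suppose that each of finitely many bad events depends on at most $\Delta$ members of a family of independent variables, that each variable affects at most $\Delta$ bad events, and that each bad event has probability at most $1/(8\Delta^2)$. Then with positive probability no bad event occurs. Conditioning on this at most doubles the probability of any event that depends on at most $\Delta$ variables. This is the conditional form of the local lemma in Haeupler, Saha and Srinivasan (2011), with all weights equal to $1/(4\Delta^2)$.

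*Shifting.* Let independent variables be uniform on intervals of lengths $w_k$. Shifting them by amounts $\epsilon_k$ changes the probability of any event by at most $\sum|\epsilon_k|/w_k$.

### 4.1 Sweeps

Let $B$ be the unit ball. For a convex function $g$, put
$$\partial_Hg(s)=\{y:\ g(x)\ge g(s)+\langle y,x-s\rangle-H\text{ for all }x\}.$$
Taking convex combinations shows that, for $y_0\in\partial_0g(s)$ and $\lambda\ge1$,
$$\partial_{\lambda H}g(s)\subset y_0+\lambda\,(\partial_Hg(s)-y_0).\tag{4}$$

By Aurenhammer et al. (1998), there are numbers $w_s$ such that the $M$ cells $B_s\subset B$ on which the terms of $G(y)=\max_{s\in S}(\langle y,s\rangle-w_s)$ attain the maximum have equal volumes. Put $F(x)=\max_{y\in B}(\langle y,x\rangle-G(y))$. Then $F$ is convex and 1-Lipschitz, $\partial_0F(s)=B_s$, and $\partial_1F(s)=B$.

A *sweep of speed $L$* is a function $f(x,t)$ that is convex and 1-Lipschitz in $x$, and whose difference quotients in $t$ lie in $[1/L,L]$. The convex set $\{f(\cdot,t)\le0\}$ shrinks as the time $t$ grows. We shall construct sweeps $f_0=F+t,\ f_1,\dots,f_I$. For $s\in S$, define $\tau_i(s)$ by $f_i(s,\tau_i(s))=0$, write $\tau=\tau_I$, and put
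$$T_i(s,H)=\partial_H\big[f_i(\cdot,\tau_i(s))\big](s),\qquad T_i(s)=T_i(s,h_i),\qquad \|v\|_{s,i}=\max_{y\in T_i(s)}\frac{|\langle y,v\rangle|}{h_i}.$$
Let $a_i(s)\ge1$ be the reciprocal of the inradius of $T_i(s)$. Then
$$h_i\|v\|_{s,i}\le|v|\le a_i(s)\,h_i\|v\|_{s,i}.\tag{5}$$
Informally, the unit ball of $\|\cdot\|_{s,i}$ is the shape of a cap of height $h_i$ at $s$, and $a_i(s)$ bounds its ratio of width to height.

Each level $i<I$ also has a finite set of *sites*, some of which are called *gates*, and a number $m_i\in[h_i/\Lambda,h_i]$. A site $p$ has a set $R_p\subset S$, a time $t_p$, and an affine function $\ell_p$ with gradient $y_p$. The sets $R_p$ of each level cover $S$. Write $s\sim_is'$ if $s$ and $s'$ lie in a common set $R_p$ of level $i$. Let $n_i(s)$ be the number of centers $s'\sim_is$.

**Lemma 2** *These objects can be chosen at random so that (S4) holds and every outcome has the other properties below. Here $m=m_i$, and all sites are of level $i$.*

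*(S1) The sweep $f_i$ has speed $\Lambda$, and $f_i(\cdot,t)-F/\Lambda$ is convex. For $l\ge i$ we have $|\tau_l(s)-\tau_i(s)|\le\Lambda h_i$ and $T_l(s,H)\subset T_i(s,H+\Lambda h_i)$. Also $\|v\|_{s,i}\le\Lambda K^{-1/2}\|v\|_{s,i+1}$.*

*(S2) If $s\sim_is'$, then $|\tau(s)-\tau(s')|\le\Lambda h_i$, $\ \|s'-s\|_{s,i}\le\Lambda$, $\ \|\cdot\|_{s',i}\le\Lambda\|\cdot\|_{s,i}$, and $a_i(s')\le\Lambda a_i(s)$.*

*(S3) Let $H\le\sqrt K\,h_{i+1}$. If $\tau(s')\ge\tau(s)-H$, and $\langle y,s'-s\rangle\ge-H$ for some $y\in T_{i+1}(s,H)$, then $s\sim_is'$.*

*(S4) For every fixed unit vector $e$, $\ \mathbf E\,[1/\|e\|_{s,i}]\le\Lambda h_i$.*

*(S5) Let $i\le I-2$. Then $a_{i+1}(s)\le\Lambda Ka_i(s)$. Moreover, either $a_{i+1}(s)\le\Lambda a_i(s)$, or at least $K^{-O(1)}n_{i+1}(s)$ centers $s'\sim_is$ satisfy $|s'-s|\ge K^{-2}a_i(s)h_i$.*

*(S6) If $s\in R_p$, then $y_p\in T_i(s,\Lambda h_i)$ and $|\ell_p(s)|\le\Lambda h_i$. If $p\ne p'$ and $R_p$ meets $R_{p'}$, then $|t_p-t_{p'}|\ge m$.*

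*(S7) Let $p$ be a gate. Some $s\in R_p$ has $\ell_p(s)\ge m$ and $\tau(s)\ge t_p-0.3m$. Every $s\in R_p$ with $\ell_p(s)\ge m/4$ has $\tau(s)\le t_p+0.3m$. Every center $s$ with $\ell_p(s)\ge m/4$ and $\tau(s)\ge t_p-0.9m$ lies in $R_p$ and has $\ell_p(s)>m/2$.*

*(S8) For each $s$ there is a site $p$ with $s\in R_p$ and $\ell_p(s)\ge m$, and with the following property. If $p$ is not a gate, then some $v\in R_p$ has $|\tau(v)-t_p|\le0.3m$ and $\langle y,s-v\rangle\ge m/4$ for all $y\in T_{i+1}(v,\sqrt K\,h_{i+1})$.*

Properties (S2) and (S3) say that overlapping caps have similar shapes. Properties (S4) and (S5) produce the exponent $2/5$. The last three ensure that a point left behind by its center is soon collected together with a nearby center.

We record four consequences.

(a) By (S2) and (S3), a chain of boundedly many $\sim_{i+1}$ steps implies $\sim_i$.

(b) By (4) and (S2), if $s\sim_is'$ then $T_i(s,\Lambda h_i)\subset T_i(s',\Lambda h_i)$, with a larger $\Lambda$ on the right.

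(c) By (S1), (S2) and (S6), if $p$ has level $i$, $s\in R_p$ and $s'\sim_{i+1}s$, then $|\ell_p(s')-\ell_p(s)|\le m_i/100$.

(d) By (S2), (S4) and Markov's inequality, $\Pr(s'\sim_is)\le\Lambda h_i/|s'-s|$.

By (d), with probability at least $1/2$ we have $n_{7r}(s)=1$ for every $s$. We condition on this event, which at most doubles the expectation of any nonnegative variable.

### 4.2 The Caps and Their Loads

Let $\Lambda_*$ be the factor in (S2), and put $A_i(s)=\Lambda_*^{\,i}\max_{l\le i}a_l(s)$. Let $J(s)$ be the least $i\le7r$ with
$$A_i(s)^2\ge\max\{M^{2/5},\,n_i(s)\},\tag{6}$$
or $7r$ if there is none. Put $A(s)=A_{J(s)}(s)$ and $\theta_s=h_{J(s)+6}$.

If $s'\sim_{i+1}s$, then $n_{i+1}(s')\le n_i(s)$ and $A_{i+1}(s')\ge A_i(s)$. Applying this in both directions gives
$$s'\sim_{J(s)+1}s\ \Longrightarrow\ |J(s')-J(s)|\le1.\tag{7}$$

Order the centers by $\tau$, breaking ties arbitrarily, and choose $\nu_s\in T_I(s,0)$. Going through the centers in order, make $s$ a *leader* unless some earlier leader $u$ has $\langle \nu_u,s-u\rangle\ge-\theta_u/2$. The *zone* $Q_u$ of a leader $u$ consists of the centers $s$, not earlier than $u$, with $\langle \nu_u,s-u\rangle\ge-3\theta_u$. By (S3), (7) and (a),
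$$s,s'\in Q_u\ \Longrightarrow\ s\sim_{J(u)+5}u,\quad |J(s)-J(u)|\le1,\quad s\sim_{J(s)+3}s'.\tag{8}$$

A zone $Q_u$ meets at most $K^{O(1)}$ zones. Indeed, at level $J(u)$ the leaders of these zones have norms equivalent to that of $u$ up to $\Lambda$, and they lie within distance $\Lambda$ of $u$ in that norm. The selection rule keeps them $K^{-O(1)}$ apart, so a volume argument applies.

Let $\mathrm{cov}(Q,D)$ be the least number of balls of radius $D$ that cover $Q$. Put $D_u=\operatorname{diam}Q_u+\theta_u$, and define the *load*
$$\mathrm{ld}(u)=\sup_{0<D\le D_u}\mathrm{cov}(Q_u,D)\max\{1,\,D^2/\theta_u^2\}.$$

**Lemma 3** *For each center $s$, $\ \mathbf E\big[A(s)^2+\max_{u:\,s\in Q_u}\mathrm{ld}(u)\big]\le K^{O(1)}M^{2/5}$.*

*Proof.* Drop $s$ from the notation. Put
$$W_i=\sum_{s'\sim_is}\frac{|s'-s|}{h_i},\qquad V_i=\frac{\operatorname{vol}\{v:\|v\|_{s,i}\le1\}}{h_i^{\,d}},\qquad Z_i=\sqrt{W_iV_i}.$$
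The set $\partial_{h_i}F(s)$ is not random. Let $1/b_i$ be its inradius, so that $b_i\ge1$ is nondecreasing in $i$. We first prove that
$$\mathbf E Z_i\le\Lambda\sqrt{M/b_i}.\tag{9}$$

Let $1/\beta_1\le\dots\le1/\beta_d$ be the semi-axes of the John ellipsoid of $\partial_{h_i}F(s)$, and let $e$ be the direction of the first. Then $\beta_1$ is comparable to $b_i$. By (S1), $T_i(s)$ contains a translate of $\partial_{h_i}F(s)/\Lambda$. So the unit ball of $\|\cdot\|_{s,i}$ lies in a box with half-sides $\Lambda h_i\beta_k$. Its chords parallel to $e$ have length at most $2/\|e\|_{s,i}$. By (S4),
$$\mathbf EV_i\le\Lambda\beta_2\cdots\beta_d .$$

Now let $s'\sim_is$. By (S2), every tangent plane of $f_i(\cdot,\tau_i(s'))$ at $s'$ is within $\Lambda h_i$ of that function at $s$. By (S1), the same is true of $F$. That is, $B_{s'}\subset\partial_{\Lambda h_i}F(s)$. By (4), at most $\Lambda M/(\beta_1\cdots\beta_d)$ centers $s'$ have this non-random property. By (d), each contributes at most $\Lambda$ to $\mathbf EW_i$. The Cauchy–Schwarz inequality now gives (9).

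Call $i$ a *jump* if the second alternative of (S5) holds. At a jump some $s'\sim_is$ is at distance at least $K^{-2}a_ih_i$ from $s$. So $b_i$ and $V_i$ are both at least $K^{-O(1)}a_i$, and
$$Z_i^2\ge K^{-O(1)}a_i^2\,n_{i+1}.\tag{10}$$
We have $a_0=1$, and $a_i$ grows by a factor at most $\Lambda$ at each level that is not a jump. Hence, for each $l\le7r$, either $A_l\le\Lambda$ or some jump $i<l$ has $a_i\ge K^{-O(1)}A_l$.

Let $Z=\sum Z_i$, summed over the levels with $b_i\ge K^{-C}M^{1/5}$, for a sufficiently large $C=C(d)$. By (9), $\mathbf EZ\le K^{O(1)}M^{2/5}$. It remains to bound $A^2$ and the loads by $K^{O(1)}(M^{2/5}+Z)$.

Suppose that $A\ge K^3M^{1/5}$. Then $A_{J-1}\ge A/K^2\ge KM^{1/5}$. Since (6) fails at $J-1$, we have $n_{J-1}>A_{J-1}^2$. Take a jump $i<J-1$ with $a_i\ge K^{-O(1)}A$. As $n_{i+1}\ge n_{J-1}$, inequality (10) gives $A^2\le K^{O(1)}Z_i\le K^{O(1)}Z$.

Finally, let $s\in Q_u$. By (8), every center of $Q_u$ is related to $s$ at level $J$. So $D_u\le\Lambda Ah_J$, and also $\theta_u\ge K^{-7}h_J$. If $n_J=1$, the load is 1. Otherwise (6) holds at $J$. Then $n_J\le A^2$, which handles $D\le h_J$. Also $A\ge M^{1/5}$, so $b_J\ge K^{-O(1)}M^{1/5}$ and $Z_J\le Z$.

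Let $D=\beta h_J$ with $1\le\beta\le\Lambda A$. Counting the centers farther than $D$ from $s$ gives $\mathrm{cov}(Q_u,D)\le1+W_J/\beta$. Let $h_J\alpha_1\ge\dots\ge h_J\alpha_d$ be the semi-axes of the John ellipsoid of the unit ball of $\|\cdot\|_{s,J}$. By (5), $d^{-1/2}\le\alpha_k\le A$, and by (S2),
$$\mathrm{cov}(Q_u,D)\le\Lambda\prod_k\max\{1,\alpha_k/\beta\}.$$
If $\alpha_3\le\beta$, this gives $\beta^2\mathrm{cov}(Q_u,D)\le\Lambda A^2$. Otherwise it gives $\mathrm{cov}(Q_u,D)\le\Lambda V_J/\beta^3$. Taking the geometric mean with the first bound, we get $\beta^2\mathrm{cov}(Q_u,D)\le\beta^2+\Lambda Z_J$. □

### 4.3 The Tree

Fix the sweeps. For each leader $u$ take the halfspace
$$H_u=\{x:\langle \nu_u,x-u\rangle\ge-(1+U_u)\theta_u\},$$
with $U_u$ uniform on $[0,1]$. The *piece* $P_u$ consists of the centers whose first halfspace is $H_u$. The pieces partition $S$, and $P_u\subset Q_u$.

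For each leader $u$, each scale $D=h_l\le D_u$ with $l\le I$, each coordinate $k$ and each integer $n$, take a *wall* $x_k=(n+U)D$, with its own $U$ uniform on $[0,1/2]$. All these variables are independent. A *cell of scale $D$* is specified by the indices of two consecutive walls for each coordinate and each scale at least $D$.

A center $s\in Q_u$ lies in $P_u$ and in a given cell exactly when it satisfies the following constraints:

- it lies in $H_u$;
- it lies outside $H_{u'}$ for each earlier leader $u'$ with $s\in Q_{u'}$;
- it lies on the correct side of each wall of the cell.

Each constraint has a *width* $w$, namely $\theta_u$, $\theta_{u'}$, or the scale of the wall. Let $c=c(d)$ be a large integer. Say that $s$ *nearly belongs* to a cell of scale $D$ if it satisfies the constraints after each is relaxed by $D^2/(K^c\,\mathrm{ld}(u)\,w)$. Say that $s$ nearly belongs to $P_u$ if it satisfies the first two kinds of constraint after each is relaxed by $\theta_u/K^c$.

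Call $u$ *bad* if some center nearly belongs to $P_u$ although $P_u$ is empty, or nearly belongs to a cell that contains no center of $P_u$. Relaxing the constraints amounts to shifting the variables. So a given cell makes $u$ bad with probability at most
$$K^{O(1)-c}\max\{1,D^2/\theta_u^2\}\,/\,\mathrm{ld}(u).$$
Only $\Lambda\,\mathrm{cov}(Q_u,D)$ cells of scale $D$ can have a center that nearly belongs to them. The piece itself contributes $K^{O(1)-c}$. Hence $u$ is bad with probability at most $K^{O(1)-c}$.

Regard all the variables of one leader as a single variable. The local lemma then applies with $\Delta=K^{O(1)}$, once $c$ is large. We condition on no leader being bad.

Next we replace some of the halfspaces. Call a gate $p$ of level $l$ *active* if $J(s)\ge l$ for all $s\in R_p$. For an active gate, let $u(p)$ be the last leader whose piece contains a center $s\in R_p$ with $\ell_p(s)>m_l/2$. By (S7) and (8), this leader exists, and
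$$|\tau(u(p))-t_p|\le m_l/3.\tag{11}$$
By (c) and the last part of (S7), all centers of $P_{u(p)}$ lie in $R_p$ and have $\ell_p>m_l/2$, while all centers of later pieces have $\ell_p<m_l/4$. By (11) and (S6), distinct active gates of one level have distinct leaders $u(p)$.

Whenever $u=u(p)$ for some active gate, take the one of least level $l$, and replace $H_u$ by $\{\ell_p\ge3m_l/8\}$. This does not change the pieces.

**Lemma 4** *Suppose that the halfspace of $u$ is replaced by that of a gate $p$ of level $l$. Let $v$ be a center of $P_u$ or of a later piece, let $s\sim_{l+1}v$, and let $|x-s|\le h_{l+1}$. Then the new halfspace contains $x$ if and only if $v\in P_u$.*

*Proof.* If $v\in P_u$, use (c). Conversely, suppose that the halfspace contains $x$. Then $\ell_p(s)\ge m_l/4$, and $\tau(s)\ge\tau(u)-\Lambda h_{l+1}$. By (11) and (S7), $s\in R_p$ and $\ell_p(s)>m_l/2$. By (c), $\ell_p(v)>m_l/4$, so $v$ is not in a later piece. □

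The tree tests the halfspaces of the nonempty pieces in order, and the last piece receives whatever remains. Within a piece it goes through the walls from coarse to fine, using a wall at a node only if it splits the centers of that node. Since $h_I\ll N^{-4}$, each leaf contains exactly one center. If $x$ is sent to $P_u$ and lies in a cell that contains a center of $P_u$, then $\pi(x)$ lies in that cell.

### 4.4 The Error of the Tree

Fix $s$ and $x$, and let $\varepsilon=|x-s|$. In view of Lemma 3, the following two cases complete the proof of Proposition 1.

*Case 1: $\varepsilon\le\theta_s/K^{c+1}$.* We show that, given the sweeps, the expected squared error is at most $K^{O(1)}\varepsilon^2\max_{u:\,s\in Q_u}\mathrm{ld}(u)$.

Let $u^*$ be the first leader whose original halfspace contains $x$. By the selection rule and (8), $u^*$ exists and is not later than $s$. If $\theta_{u^*}<\varepsilon$, then (S3) gives $s\sim_{J(s)+5}u^*$, which contradicts (7). So $\varepsilon\le\theta_{u^*}$, and $s\in Q_{u^*}$. The center $s$ nearly belongs to $P_{u^*}$, so this piece contains a center $v$. By (8), $s\sim_{J(s)+3}v$.

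We check that $x$ is sent to $P_{u^*}$ despite the replacements. Let $u$ be $u^*$ or an earlier leader, replaced by a gate of level $l$. If $l\le J(s)+2$, Lemma 4 shows that the new halfspace contains $x$ exactly when $u=u^*$.

Now let $l\ge J(s)+3$, and suppose that $u=u^*$ or that the new halfspace contains $x$. Then each $v'\in P_u$ satisfies $s\sim_{J(s)+2}v'$. This follows from (8) in the first case, and from (S6) and (S3) in the second. By (7), $J(v')\le J(s)+1<l$, which is impossible for an active gate. So $x$ is sent to $P_{u^*}$.

Suppose that the finest cell containing $x$ contains a center of $P_{u^*}$. Then either $\pi(x)=s$, or $|x-\pi(x)|\le2\sqrt d\,h_I\le\varepsilon$ by the separation of $S$.

Otherwise let $D$ be the largest scale at which the cell of $x$ contains no such center. Then $|x-\pi(x)|\le2\sqrt d\,KD$. Since $u^*$ is not bad, $s$ does not nearly belong to this cell. But $x$ satisfies all its constraints, and they are 1-Lipschitz. So some constraint, of width $w$ say, separates $x$ from $s$ and satisfies
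$$D^2\le K^c\,\mathrm{ld}(u^*)\,w\,\varepsilon .$$
A given halfspace of width $w$ separates $x$ from $s$ with conditional probability at most $4\varepsilon/w$. The same bound holds for the whole family of walls of one leader, one coordinate and scale $w$. There are $K^{O(1)}$ halfspaces and families to consider, and summing over them proves the claim.

*Case 2: $\varepsilon>\theta_s/K^{c+1}$.* We show that $|x-\pi(x)|\le K^{O(1)}A(s)\,\varepsilon$ always.

Let $i$ be the largest integer with $h_{i+c+7}\ge\varepsilon$. Then $i<J(s)$ and $h_i\le K^{c+8}\varepsilon$. If $i<2$, the claim follows from $\operatorname{diam}S\le1$. So let $i\ge2$. By (7), every $s'\sim_is$ has $J(s')\ge i$.

We first find a center $v\sim_is$, in a piece $P_{u^*}$, such that the final halfspace of $u^*$ contains $x$. Take the site $p$ of level $i$ given by (S8).

If $p$ is a gate, then it is active. Take $u^*=u(p)$ and any $v\in P_{u^*}$. The final halfspace is either that of $p$, which contains $x$ because $\ell_p(s)\ge m_i$, or that of a gate of lower level, which contains $x$ by Lemma 4.

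If $p$ is not a gate, take $v$ from (S8), and let $P_{u^*}$ be its piece. A replacement of level below $i$ contains $x$ by Lemma 4. A replacement by a gate $p'$ of level $i$ is impossible, since (8) and (11) would give $|t_p-t_{p'}|<m_i$ with $v\in R_p\cap R_{p'}$. In the remaining cases the final halfspace contains $v$, and its inner normal $y$ lies in $T_{i+1}(v,\Lambda h_{i+1})$ by (S1), (S6), (8) and (b). Then (S8) gives $\langle y,x-v\rangle\ge m_i/4-\varepsilon>0$, so the halfspace contains $x$.

Thus $x$ is sent to a piece $P_u$ with $u$ not later than $u^*$, and $\tau(s)\ge\tau(u)-\Lambda h_i$. We claim that every center of $P_u$ is related to $s$ at level $i-2$. For $u=u^*$ this follows from (8). For an earlier $u$ there are four cases.

- If $u$ is replaced at a level below $i$, Lemma 4 shows that its halfspace does not contain $x$.
- If $u$ is replaced at a level at least $i$, then (S6) and (S3) give $s\sim_{i-1}v'$ for all $v'\in P_u$.
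- If $u$ is not replaced and $\theta_u\le h_i$, then (S3) gives $s\sim_{i-1}u$, and the claim follows from (8) and (a).
- If $u$ is not replaced and $\theta_u>h_i$, then (S3) gives $s\sim_{J(u)+5}u$. So $J(s)\le J(u)+1<i$, a contradiction.

By (S2) and (5), $|x-\pi(x)|\le\varepsilon+\Lambda a_{i-2}(s)h_{i-2}\le K^{O(1)}A(s)\,\varepsilon$. □

## 5. Conclusions

On data sets of polynomial size, iterated bipartitioning by hyperplanes loses a factor $M^{2/5+o(1)}$ in the worst case, even when all cuts are chosen jointly and optimally. No splitting rule can avoid this loss. The loss is nevertheless polynomially smaller than the factor $\Omega(M)$ incurred by cuts parallel to the axes.

Three questions remain open. We have not removed the factor $N^\eta$ from Theorem 2, so the exponent is not determined when $N$ is allowed to be superpolynomial in $M$. The dimension in Theorem 1 grows as $\eta$ tends to 0, and the exponent in a given small dimension may be less than $2/5$. Finally, Theorem 2 is an existence result, and we have not analyzed the time needed to find the tree.

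## Appendix

**Proof of Lemma 2.** We construct level $i$ and the sweep $f'=f_{i+1}$ from $f=f_i$, which has speed $L\le\Lambda$. Write $h=h_i$, $h'=h_{i+1}$, $T=T_i$ and $\|\cdot\|_s=\|\cdot\|_{s,i}$.

The notation $a\lesssim b$ means $a\le(L\ln N)^{C}b$, with $C$ depending only on $d$. Let $\mu=(L\ln N)^{-C'}$, where $C'=C'(d)$ is much larger than all these exponents $C$. Put
$$m=m_i=\mu h,\qquad \delta=\mu^2 .$$

*The sites.* By induction, $T(s)$ contains a translate of $B_s/\Lambda$, so $\operatorname{vol}T(s)\ge N^{-2}$. By John's theorem there is a centered ellipsoid $E_s$ with
$$c_s+E_s\subset T(s)\subset c_s+dE_s .$$
Put $[v]_s=\max_{y\in E_s}\langle y,v\rangle/h$. Then $\|v\|_s$ is comparable to $|\langle c_s,v\rangle|/h+[v]_s$. Define
$$\sigma(s)=\tau_i(s)-Lh\ln\operatorname{vol}T(s),$$
so that $|\sigma(s)-\tau_i(s)|\lesssim h$.

Go through the centers in order of $\sigma$. Make $s$ a site unless an earlier site $p$ has $\|s-p\|_p\le1$. Every center $s$ then has a *covering site* $p$, possibly itself, with $\sigma(p)\le\sigma(s)$ and $\|s-p\|_p\le1$. Put
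$$R_p=\Big\{s\in S:\ \langle c_p,s-p\rangle+\tfrac h2[s-p]_p\ge-6h,\quad \sigma(p)\le\sigma(s)+3h\Big\}.$$
Each center belongs to the set of its covering site.

We claim that for $s\in R_p$,
$$|\tau_i(s)-\tau_i(p)|\lesssim h,\qquad \|s-p\|_p\lesssim1,\qquad T(p)\subset T(s,H)\text{ with }H\lesssim h,\tag{12}$$
$$[\cdot]_s\lesssim[\cdot]_p\lesssim[\cdot]_s,\qquad \|\cdot\|_s\lesssim\|\cdot\|_p\lesssim\|\cdot\|_s.\tag{13}$$

Some $y\in c_p+E_p/2$ has $\langle y,s-p\rangle\ge-6h$. So $f(s,\tau_i(p))\ge-7h$, and $\tau_i(s)\le\tau_i(p)+7Lh$. Together with $\sigma(p)\le\sigma(s)+3h$, this gives the first part of (12), and also
$$\operatorname{vol}T(s)\le e^{10}\operatorname{vol}T(p).$$
Every $y'\in T(p)$ has $\langle y',s-p\rangle\le f(s,\tau_i(p))+h\lesssim h$. Since $y+E_p/2\subset T(p)$, we get $[s-p]_p\lesssim1$, and then $\|s-p\|_p\lesssim1$. The inclusion in (12) follows from the definition of $T$.

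By (4), $E_p$ and $c_p-c_s$ lie in $\lambda E_s$ for some $\lambda\lesssim1$. The volume inequality then gives $E_s\subset\lambda'E_p$ for some $\lambda'\lesssim1$. This proves (13).

Call two sites *neighbors* if their sets $R_p$ meet. By (12), (13), the selection rule and a volume argument, each site has $\lesssim1$ neighbors. So we can choose times $t_p\in[\sigma(p),\sigma(p)+h]$, one at a time, that differ by at least $m$ between neighbors.

*The new sweep.* Let $r_p$ be the least semi-axis of $E_p$, and let $\rho_p=h'/(4r_p)$. The set $R_p$ has diameter $\lesssim h/r_p$. So there is a point $q_p\in R_p$ that has at least $K^{-O(1)}|R_p|$ points of $R_p$ within distance $\rho_p$.

Independently for each site, take $y_p$ uniform in $c_p+E_p/4$ and $U_p$ uniform in $[0,1]$. Put
$$\ell_p(x)=\langle y_p,x-p\rangle+(3+U_p)h,$$
$$\varphi_p(x)=\ell_p(x)+\delta r_p|x-q_p|+\delta h\sqrt{1+[x-p]_p^2},$$
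$$\Gamma(x,t)=\max_p\Big(\varphi_p(x)-\frac{(t_p-t)_+}{\delta}\Big),\qquad f'=(1-\delta)\Gamma+\delta f .$$
We call the term of $p$ in $\Gamma(x,t)$ its *value* at $(x,t)$.

The subgradients of $\varphi_p$ lie in $c_p+E_p/2$, and
$$\varphi_p(x)\le\langle c_p,x-p\rangle+\tfrac h2[x-p]_p+5h\le f(x,\tau_i(p))+6h.\tag{14}$$
On $R_p$ we have $|\ell_p|\lesssim h$ and $0\le\varphi_p-\ell_p\le m/100$. The function $f'$ is a sweep of speed $L/\delta\le\Lambda$, and $f'(\cdot,t)-F/\Lambda$ is convex. The following four facts hold for every outcome.

(F1) $\Gamma\le f+H$ everywhere, for some $H\lesssim h$. This follows from (14), since $1/\delta\ge L$.

(F2) If $s\in R_p$ and $\ell_p(s)\ge m/4$, then $\tau_{i+1}(s)<t_p$. Indeed, $\delta|f(s,t_p)|\le m/100$.

(F3) $\tau_{i+1}(s)<\sigma(s)+h$, $\ |\tau_{i+1}(s)-\tau_i(s)|\lesssim h$, and $|\Gamma(s,\tau_{i+1}(s))|\le m/50$. For the upper bound on the time, apply (F2) to the covering site, which has $\ell_p(s)\ge2h$. For the lower bound use (F1).

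(F4) If $s\notin R_p$ and $t\le\tau_{i+1}(s)+h$, then the value of $p$ at $(s,t)$ is at most $-h$. If the first condition defining $R_p$ fails, this is (14). If the second fails, then $t_p-t>h$. By (14), the value is then at most $H-(1/\delta-L)h$ for some $H\lesssim h$.

*Conditioning.* For $s\in R_p$, let $e_p(s)$ be the maximum of $\ell_{p'}(s)$ over the sites $p'$ with $s\in R_{p'}$ and $t_{p'}<t_p$. It is $-\infty$ if there is no such site. Call $s$ *weak* for $p$ if $e_p(s)<m$, and *strong* for $p$ if $e_p(s)<-m$. Put
$$R_p^+=\{s\in R_p:\ell_p(s)\ge m\},\qquad R_p^0=\{s\in R_p:m/4\le\ell_p(s)\le m/2\}.$$
Call $p$ *bad* if one of these two sets contains a weak center but no strong one.

Lowering $U_{p'}$ by $2\mu$ for all the other sites $p'$ that are neighbors of $p$ turns "weak" into "strong". So $p$ is bad with probability $\lesssim\mu$. The local lemma applies to the variables $(y_p,U_p)$, with $\Delta\lesssim1$. We condition on no site being bad.

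A site is a *gate* if $R_p^+$ contains a strong center and $R_p^0$ contains no weak center. This completes the construction.

*Proof of (S1), (S2) and (S6).* By (F1) and (F3), $T_{i+1}(s,H)\subset T_i(s,H+\Lambda h)$. Iterating this and (F3) gives (S1), except for its last inequality. Properties (S2) and (S6) now follow from (12), (13) and the choice of the times.

Let $p$ be a *top site* for $s$, that is, one of largest value at $(s,\tau_{i+1}(s))$. By (F3) and (F4), $s\in R_p$. For every subgradient $y_0$ of $f(\cdot,\tau_{i+1}(s))$ at $s$,
$$T_{i+1}(s)\supset(1-\delta)\,\partial_{h'}\varphi_p(s)+\delta y_0.\tag{15}$$
The conjugate of $\psi(v)=\sqrt{1+|v|^2}$ is $-\sqrt{1-|y|^2}$. If $|v|\le\Lambda$, the conjugate has Hessian at most $\Lambda$ in a ball of radius $1/\Lambda$ about $\nabla\psi(v)$. So $\partial_{1/K}\psi(v)$ contains a ball of radius $K^{-1/2}/\Lambda$. By (15) and (13), $T_{i+1}(s)$ therefore contains a translate of $K^{-1/2}E_s/\Lambda$.

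This gives $[v]_s\le\Lambda K^{-1/2}\|v\|_{s,i+1}$. Since $T_{i+1}(s)\subset c_s+\Lambda E_s$, the same bound holds for $|\langle c_s,v\rangle|/h$. This completes (S1), and also proves the first part of (S5).

*Proof of (S5).* Keep the top site $p$. If $|s-q_p|\le2\rho_p$, then the $h'$-subdifferential of $\delta r_p|x-q_p|$ at $s$ is the whole ball $\delta r_pB$. By (15), $a_{i+1}(s)\le\Lambda a_i(s)$.

Otherwise at least $K^{-O(1)}|R_p|$ centers of $R_p$ are at distance at least $\rho_p\ge K^{-2}a_i(s)h$ from $s$. It remains to see that $|R_p|\ge n_{i+1}(s)$. Let $s'\sim_{i+1}s$. Then $\|s'-s\|_p\le\Lambda K^{-1/2}$, so the value of $p$ at $(s',\tau_{i+1}(s))$ exceeds $-h$. By (F4), $s'\in R_p$.

*Proof of (S3).* We may take $H=\sqrt K\,h'$. Let $t=\tau_{i+1}(s)$ and $z=(s+s')/2$. The hypotheses and (S1) give
$$f'(s,t)=0,\qquad -2H\le f'(s',t)\le\Lambda H,\qquad f'(z,t)\ge-2H.$$
In particular $|\tau_{i+1}(s')-t|\le\Lambda H$. Since $f$ is convex in $x$,
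$$\tfrac12\big(\Gamma(s,t)+\Gamma(s',t)\big)-\Gamma(z,t)\le\Lambda H .$$
Take a site $p$ of largest value at $(z,t)$. As $\varphi_p$ is convex, its values at $(s,t)$ and $(s',t)$ are within $\Lambda H$ of $\Gamma$. By (F3) both exceed $-h$. By (F4), $s,s'\in R_p$.

*Proof of (S4).* Let $\omega_i=\max_{y\in T_i(s)}|\langle y,e\rangle|$. Then $\omega_0=1$, and $N^{-3}\le\omega_i\le1$ by the volume bound. We show that
$$\Pr(\omega_{i+1}\le\gamma\mid f_i)\le\Lambda\gamma/\omega_i\qquad(\gamma>0).\tag{16}$$
Integration then gives $\mathbf E[1/\omega_{i+1}\mid f_i]\le\Lambda/\omega_i$, and (S4) follows by induction.

Both $T_i(s)$ and $T_{i+1}(s)$ lie in $c_s+\Lambda E_s$. So either $\omega_{i+1}\ge\omega_i/2$ for every outcome, which gives (16), or $h[e]_s\ge\omega_i/\Lambda$. Assume the latter.

Fix a site $p$ with $s\in R_p$. By (F4), the time $\tau_{i+1}(s)$ and the top sites are determined by the numbers $\ell_{p'}(s)$ with $s\in R_{p'}$. In (15), take $y_0$ of least norm, and use a fixed subgradient of $\varphi_p-\ell_p$ at $s$. If $p$ is a top site and $\omega_{i+1}\le\gamma$, then $\langle y_p,e\rangle$ lies in an interval of length $4\gamma$ determined by those same numbers.

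Before conditioning, fix the variables of the other sites. The pair $(y_p,\ell_p(s))$ has density at most $\Lambda$ times the uniform density on $(c_p+E_p/4)\times[-\Lambda h,\Lambda h]$. So $\langle y_p,e\rangle$ lies in the interval with probability at most $\Lambda\gamma/(h[e]_p)\le\Lambda\gamma/\omega_i$. Conditioning at most doubles this. Summing over the $\lesssim1$ sites $p$ proves (16).

*Proof of (S7).* Let $v\in R_p$ be strong, with $\ell_p(v)\ge m/4$, and put $t=\tau_{i+1}(v)$. By (F2), $t<t_p$. Every other site $p'$ has value at most $-m/2$ at $(v,t)$. If $v\notin R_{p'}$ this is (F4). If $v\in R_{p'}$ and $t_{p'}<t_p$, it holds because $v$ is strong. Otherwise it holds because $t_{p'}-t\ge m$. By (F3), $p$ is the top site, and $(t_p-t)/\delta\lesssim h$. Hence
$$t_p-m/4\le\tau_{i+1}(v)<t_p.\tag{17}$$
Since $|\tau-\tau_{i+1}|\le\Lambda h'$, the first two statements of (S7) follow from (17) and (F2).

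For the third, let $\ell_p(s)\ge m/4$ and $\tau(s)\ge t_p-0.9m$. Then $\tau_{i+1}(s)>t_p-m$. By (14) and (F3), $s\in R_p$. By (F2), no earlier site $p'$ with $s\in R_{p'}$ has $\ell_{p'}(s)\ge m$, so $s$ is weak. As $p$ is a gate, $s\notin R_p^0$, and therefore $\ell_p(s)>m/2$.

*Proof of (S8).* Let $p$ be the site of least time $t_p$ with $s\in R_p^+$. One exists, because the covering site qualifies. Then $s$ is weak for $p$, so $R_p^+$ contains a strong center. If $p$ is not a gate, then $R_p^0$ contains a weak center, and hence a strong center $v$. By (17), $|\tau(v)-t_p|\le0.3m$.

We need the following observation about $g=f(\cdot,\tau_i(v))$:
$$\|z\|_v\le1/4\ \Longrightarrow\ g(v+z)\le h.\tag{18}$$
Suppose that $g(v+z)>h$, and take $y_1\in\partial_0g(v+z)$ and $y_0\in\partial_0g(v)$. Then $y_1\in\partial_Hg(v)$, where $H=\langle y_1,z\rangle-g(v+z)$. If $H\le h$, then $y_1\in T(v)$ and $\langle y_1,z\rangle>h$. If $H>h$, then $(h/H)y_1+(1-h/H)y_0$ lies in $T(v)$, and its product with $z$ exceeds $3h/4$. Both contradict $\|z\|_v\le1/4$.

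Now put $t=\tau_{i+1}(v)$ and $w=v-\delta(s-v)$. We have $\|s-v\|_v\lesssim1$. So $w$ is a convex combination of $v$ and a point $v+z$ as in (18), with weight $\lesssim\delta$ on the latter. By convexity, (18) and (F1),
$$f(w,t)-f(v,t)\lesssim\delta h,$$
and every site other than $p$ has value at most $-m/4$ at $(w,t)$.

Since $\ell_p(s)-\ell_p(v)\ge m/2$, the value of $p$ at $(w,t)$ is at most $\Gamma(v,t)-0.49\,\delta m$. This number exceeds $-m/4$, so it bounds $\Gamma(w,t)$. Therefore $f'(w,t)\le-0.4\,\delta m$.

Finally, let $y\in T_{i+1}(v,H)$ with $H=\sqrt K\,h'$. Then $-\delta\langle y,s-v\rangle-H\le f'(w,t)$, and so
$$\langle y,s-v\rangle\ge0.4\,m-H/\delta\ge m/4 .\qquad\square$$
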